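# A Wiener test for the feasibility of sample average equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimization problem on a ball in $\mathbb R^n$ with $m\le n$ expectation equality constraints is studied without any constraint qualification. The sampled constraints are assumed to have Lipschitz Jacobians, finite moments of all orders and nondegenerate noise, and the feasible set is assumed to lie in the interior of the ball. We determine exactly which points are accumulation points of feasible points of the Sample Average Approximations built on one cumulative sample. The criterion is the divergence of a series of capacities. It depends on the expected constraints only, and it gives the almost sure lower limit of the optimal values. In particular, a solution is recovered along a sequence of sample sizes whenever the constraint Jacobian there has rank at least $m-3$. With rank $m-4$, all large sample problems can be infeasible. If each constraint has its own sample size, then a strongly consistent estimate of the optimal value is obtained for every rank, without relaxing the equalities.

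**Keywords** stochastic optimization · equality constraints · sample average approximation · variable sample size · Wiener test

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in X} f(x),\quad\text{subject to } h(x)=E(H(x,\xi))=0, \tag{1}$$

where $X\subset\mathbb R^n$ is a closed ball, $f$ is deterministic and continuous, $\xi$ is a random vector, and $H(x,\xi)\in\mathbb R^m$ with $1\le m\le n$. Given independent copies $\xi_1,\xi_2,\ldots$ of $\xi$, its Sample Average Approximation (SAA) of size $N$ is

$$\min_{x\in X} f(x),\quad\text{subject to } \hat h_N(x)=\frac1N\sum_{s=1}^N H(x,\xi_s)=0. \tag{2}$$

Variable sample size methods [1,9,12] move between approximations of different sizes. Krejić, Krklec Jerinkić and Rožnjik [13] combined this idea with a quadratic penalty in order to solve (2) for a prescribed $N=N_{max}$. An unbounded sample is treated in [14]. As pointed out in [13], feasibility of (1) does not carry over to (2), so the existence of a solution is assumed there. One would like to know when some choice of $N_{max}$ makes this assumption true, and whether the resulting problem says anything about (1).

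The answer is classical if the Linear Independence Constraint Qualification (LICQ) holds at a solution of (1), see [16]. Recent complexity results for expectation constraints also rely on regularity conditions [4,5]. Lew, Bonalli and Pavone [15] showed by examples that (2) can fail without such conditions. They restored consistency by relaxing the equalities to $\|\hat h_N(x)\|\le\delta_N$, and described the unrelaxed problem as poorly understood.

We give a necessary and sufficient condition for the unrelaxed problem. All results below are proved under Assumptions 1–2 of Section 3. These require Lipschitz Jacobians, finite moments, a nonempty feasible set in the interior of $X$, and nondegenerate noise in the values and directional derivatives of $H$.

- Almost surely, the accumulation points of the feasible sets of (2) form a deterministic set, which is described by a series of capacities and depends on $h$ only. The lower limit of the optimal values is the minimum of $f$ over this set (Theorem 1).
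- If every constraint has its own sample size in $[M,M^2]$, then the best of the resulting optimal values converges almost surely to the optimal value of (1) (Theorem 2).
- A feasible point at which $\nabla h$ has rank $m-k$ is always such an accumulation point if $k\le3$, and need not be if $k\ge4$. For $k\ge2$ and $n>m$, the worst-case probability of nearby feasibility at a prescribed $N$ has exact order $N^{-(k-1)/4}$ (Theorem 3).
- For analytic or semialgebraic $h$, the criterion reduces to the dimension $D$ of a limit set. The probability of nearby feasibility at a prescribed $N$ decays polynomially exactly when $D<m$, while a variable sample size succeeds exactly when $D\ge m-2$ (Theorem 4).

The model for the criterion is the Wiener test of Itô and McKean [10], which decides whether a random walk visits a fixed set infinitely often. Here there is one walk for each $x$, each with its own drift, and one of them has to vanish exactly. We use the second moment and first hitting time arguments of Benjamini, Pemantle and Peres [2]. Energy estimates of the kind used below go back to Kaufman [11] and are standard for Gaussian fields [3]. We are not aware of an earlier criterion of this type for SAA.

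Section 2 states the criterion and Section 3 proves it. Explicit cases are worked out in Section 4. Section 5 contains the conclusions, and two auxiliary lemmas are proved in the Appendix.

The Euclidean and spectral norms are denoted by $\|\cdot\|$, closed balls by $B(x,\varepsilon)$, and the $m$-th singular value by $\sigma_m$. Jacobians are $m\times n$ matrices.

## 2 The Criterion

Let $Z$ and $Z_N$ be the feasible sets of (1) and (2), and let $v$ and $v_N$ be the optimal values. The minimum over an empty set is $+\infty$. We write $\operatorname{Limsup}Z_N$ for the set of all limits of sequences $x_j\in Z_{N_j}$ with $N_j\to\infty$. These are the points that can be approached by choosing the sample sizes, even with full knowledge of the sample.

For $0<t\le1$ and a compact set $K\subset X$, define

$$K_t=\{x\in K:\|h(x)\|\le t\},\qquad d_t(x,x')=\|x-x'\|+\frac{\|h(x)-h(x')\|}{t}.$$

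For $q\ge0$, the capacity of order $q$ is

$$\operatorname{Cap}_q(K,t)=\Big(\min_\nu\iint\big(t+d_t(x,x')\big)^{-q}\,\nu(dx)\,\nu(dx')\Big)^{-1}, \tag{3}$$

where $\nu$ ranges over the probability measures on $K_t$. The double integral is called the energy of $\nu$. The capacity is zero if $K_t$ is empty.

**Definition 1** A point $x^*\in Z$ is *recurrent* if

$$\sum_{j=0}^\infty\operatorname{Cap}_{\max\{m-2,0\}}(K,2^{-j})=\infty \tag{4}$$

for $K=B(x^*,\varepsilon)$ and all sufficiently small $\varepsilon>0$. The set of recurrent points is denoted by $Z_{rec}$.

Notice that $Z_{rec}$ depends on $h$ only, and that $Z_{rec}=Z$ if $m\le2$.

To explain the definition, put

$$S_N(x)=N\hat h_N(x),\qquad W_N(x)=S_N(x)-Nh(x).$$

For fixed $x$, the sequence $S_N(x)$ is a random walk in $\mathbb R^m$ with drift $h(x)$. At times $N\approx t^{-2}$ it has a reasonable chance to be near zero only if $\|h(x)\|$ is at most of order $t$. The walks of two points differ by about $\sqrt N\,d_t(x,x')$, so a single step corresponds to the distance $t$. Thus (3) measures how many essentially different walks are available. The exponent $m-2$ comes from the Green function of a walk in $\mathbb R^m$.

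We will also use separate sample sizes $\mathbf N=(N_1,\ldots,N_m)$. The $i$-th component of $S_{\mathbf N}(x)$ is $\sum_{s\le N_i}H_i(x,\xi_s)$, and $v_{\mathbf N}$ is the minimum of $f$ over the zeros of $S_{\mathbf N}$ in $X$. A common sample size is the special case $N_1=\cdots=N_m$.

## 3 Convergence analysis

We work under the following two assumptions.

**Assumption 1** *The function $H$ is measurable in $\xi$ and continuously differentiable in $x$. There is a random variable $L(\xi)$, with finite moments of all orders, that bounds $\|H(\cdot,\xi)\|$, $\|\nabla H(\cdot,\xi)\|$ and the Lipschitz constant of $\nabla H(\cdot,\xi)$ on $X$. The set $Z$ is nonempty and lies in the interior of $X$.*

**Assumption 2** *For every $x\in Z$ and every unit vector $w\in\mathbb R^n$, the random vector $(H(x,\xi),\nabla H(x,\xi)w)\in\mathbb R^{2m}$ has a nonsingular covariance matrix.*

Assumption 2 concerns the noise and places no restriction on $h$. It holds, for instance, for $H=h(x)+Ax+b$ when the entries of $A$ and $b$ are independent random signs. In particular, no density is required.

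The positive constants $c$ and $C$ may change from line to line. They may depend on the problem and on the ball under consideration, but not on the sample sizes or on the points chosen in that ball. Define

$$\|g\|_X=\max_X\|g\|+\max_X\|\nabla g\|,\qquad \Lambda_M=M^{-1/2}\max_{N\le5M}\|W_N\|_X.$$

The first two lemmas are proved in the Appendix.

**Lemma 1** *Let Assumptions 1–2 hold. There are $\varepsilon_0\in(0,1)$ and $\eta\ge1$ such that $U=\{x:\operatorname{dist}(x,Z)\le\varepsilon_0\}$ lies in the interior of $X$, and the following hold for all $x\in U$, $y,y'\in\mathbb R^m$, $a,p,N\ge1$ and $M\ge2$.*

*(a) $E(\Lambda_M^p)\le C_p$.*

*(b) $P(\|S_N(x)-y\|\le a)\le Ca^mN^{-m/2}$. If $M\le N\le5M$ and $\lambda>0$, then*
$$P(\|S_N(x)-y\|\le a,\ \Lambda_M>\lambda)\le C_p\,a^mM^{-m/2}\lambda^{-p}.$$
*Both bounds hold for any $q$ components of $S_N(x)$, with $q$ in place of $m$.*

*(c) If $x'\in U$ and $0<\|x-x'\|\le\varepsilon_0$, then*
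$$P(\|S_N(x)-y\|\le\eta,\ \|S_N(x')-y'\|\le\eta)\le CN^{-m}\|x-x'\|^{-m}.$$

*(d) For finite sets $J_1,\ldots,J_m\subset\mathbb N$,*
$$P\Big(\Big|\sum_{s\in J_i}H_i(x,\xi_s)\Big|\le2\eta\text{ for all }i\Big)\le C\prod_{i=1}^m(1+|J_i|)^{-1/2}.$$

*(e) For every $R>0$ there are $c_R>0$ and $N(R)$ such that $P(\|W_N(x)-y\|\le\eta)\ge c_RN^{-m/2}$ whenever $N\ge N(R)$ and $\|y\|\le R\sqrt N$.*

Part (a) and the Borel–Cantelli lemma imply that $\hat h_N\to h$ uniformly on $X$, almost surely.

Several proofs use the following *parity argument*. If a sum over the sample exceeds a level in norm, then its part with odd indices or its part with even indices exceeds half of that level. We condition on the samples in that part. The other samples are still free, and the first bound in (b) and the bound (c) apply to them because the centers $y,y'$ are arbitrary.

**Lemma 2** *Let $\mathcal A$ be a linear space of $m\times n$ matrices, $m\le n$, such that $\mathcal Aw=\mathbb R^m$ for every $w\ne0$. There is $c_*>0$ such that, for every $m\times n$ matrix $B$, some $A\in\mathcal A$ with $\|A\|\le1$ satisfies $\sigma_m(B+A)\ge c_*$.*

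The next lemma takes the place of a constraint qualification. It shows that the noise in the Jacobian can turn a bounded value of $S_{\mathbf N}(x)$ into an exact zero.

**Lemma 3** *Let Assumptions 1–2 hold and let $x^*\in Z$. There are $\varepsilon_1\in(0,\varepsilon_0/2]$ and $L_0>0$ such that the following holds for all large $M$, with $\kappa=2\sqrt{\eta L_0}$. If $x\in B(x^*,\varepsilon_1)$, $\|h(x)\|\le M^{-1/2}$ and $\mathbf N\in[M,2M]^m$, then the event*

$$G(\mathbf N,x)=\Big\{\|S_{\mathbf N}(x)\|\le\eta,\quad \sigma_m(\nabla S_{\mathbf N}(x))\ge\kappa\sqrt M,\quad \sum_{s\le2M}L(\xi_s)\le L_0M\Big\}$$

*has probability at least $cM^{-m/2}$. On this event, $S_{\mathbf N}$ has a zero within distance $2\eta/(\kappa\sqrt M)$ of $x$ at which LICQ holds.*

*Proof* Divide the samples into three groups, with indices in $[1,M/2]$, $(M/2,M]$ and $(M,2M]$. Let $W^{(1)},W^{(2)},W^{(3)}$ be their centered contributions to $S_{\mathbf N}$, and let $L^{(1)},L^{(2)},L^{(3)}$ be the corresponding sums of $L(\xi_s)$. Then

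$$S_{\mathbf N}=\operatorname{diag}(\mathbf N)\,h+W^{(1)}+W^{(2)}+W^{(3)}.$$

We choose the constants starting from the last group. By Markov's inequality there is $R_3$ such that, with probability at least $1/2$,

$$\|W^{(3)}(x)\|\le R_3\sqrt M,\qquad\|\nabla W^{(3)}(x)\|\le R_3\sqrt M,\qquad L^{(3)}\le R_3M. \tag{5}$$

For $\|y\|\le(R_3+3)\sqrt M$, consider the conditions

$$\|W^{(2)}(x)-y\|\le\eta,\qquad\|\nabla W^{(2)}(x)\|\le R_2\sqrt M,\qquad L^{(2)}\le R_2M. \tag{6}$$

The first one has probability at least $c_1M^{-m/2}$ by Lemma 1(e). By the parity argument and Markov's inequality, the probability that it holds while one of the others fails is at most $CM^{-m/2}/R_2$. Fix $R_2$ so large that (6) has probability at least $c_1M^{-m/2}/2$. Put $L_0=R_2+R_3+E(L)+1$, which also fixes $\kappa$.

Let $V$ be the range of the covariance operator of $(H(x^*,\xi),\nabla H(x^*,\xi))$. By Assumption 2, the map $(b,A)\mapsto(b,Aw)$ sends $V$ onto $\mathbb R^{2m}$ for every $w\ne0$. Hence Lemma 2 applies to $\mathcal A=\{A:(0,A)\in V\}$. Put $R_1=\kappa+R_2+R_3+1$. After scaling, the lemma gives $A\in\mathcal A$ with

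$$\|A\|\le R_1/c_*,\qquad\sigma_m\big(M^{-1/2}\operatorname{diag}(\mathbf N)\nabla h(x)+A\big)\ge R_1.$$

The vector $M^{-1/2}(W^{(1)}(x^*),\nabla W^{(1)}(x^*))$ converges in distribution to a Gaussian vector with support $V$. The possible targets $(0,A)$ lie in a fixed compact subset of $V$. Covering it by finitely many small balls, we see that for large $M$ the vector is within $1/2$ of the target with probability at least $2c_2$, where $c_2>0$ does not depend on the target.

By Chebyshev's inequality, replacing $x^*$ with $x$ changes this vector by more than $1/2$ with probability at most $C\varepsilon_1^2$. Using also the law of large numbers for $L^{(1)}$, we conclude that for small $\varepsilon_1$ and large $M$, with probability at least $c_2$,

$$\|W^{(1)}(x)\|\le\sqrt M,\qquad\|M^{-1/2}\nabla W^{(1)}(x)-A\|\le1,\qquad L^{(1)}\le(E(L)+1)M. \tag{7}$$

Condition on first and third groups that satisfy (7) and (5), and apply (6) with

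$$y=-\operatorname{diag}(\mathbf N)h(x)-W^{(1)}(x)-W^{(3)}(x).$$

This vector has norm at most $(R_3+3)\sqrt M$. Together, (5)–(7) imply $G(\mathbf N,x)$, so the probability bound follows.

On $G(\mathbf N,x)$, let $J^+$ be the pseudoinverse of $\nabla S_{\mathbf N}(x)$. For $\|y\|\le2\eta$, Taylor's formula gives

$$\|y-S_{\mathbf N}(x+J^+y)\|\le\eta+\frac{L_0M}{2}\Big(\frac{2\eta}{\kappa\sqrt M}\Big)^2=\frac32\eta.$$

By Brouwer's theorem, the map $y\mapsto y-S_{\mathbf N}(x+J^+y)$ has a fixed point in this ball, and $x+J^+y$ is the required zero. At that zero, $\sigma_m(\nabla S_{\mathbf N})\ge\kappa\sqrt M-2\eta L_0\sqrt M/\kappa=\kappa\sqrt M/2$. □

Next we estimate the dependence between the walks of two points.

**Lemma 4** *Let Assumptions 1–2 hold. Let $2\le M\le N\le N+l\le2M$ and $t=M^{-1/2}$. If $x,x'\in U_t$ and $\|x-x'\|\le\varepsilon_0$, then*

$$P\big(\|S_N(x)\|\le\eta,\ \|S_{N+l}(x')\|\le\eta\big)\le Ct^m\big(1+\sqrt l+d_t(x,x')/t\big)^{-m}.$$

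*Proof* Put $r=1+\sqrt l+\sqrt M\|x-x'\|$ and $\Delta=M\|h(x)-h(x')\|$. The required bound is $Ct^m(r+\Delta)^{-m}$.

Condition on the samples of one parity. Applying Lemma 1(b) to the free samples among the last $l$, and then to those among the first $N$, bounds the conditional probability by $Ct^m(1+l)^{-m/2}$. If $x\ne x'$, we can instead condition also on the last $l$ samples and use Lemma 1(c). This gives $Ct^m(\sqrt M\|x-x'\|)^{-m}$. So the conditional probability is at most $Ct^mr^{-m}$, which settles the case $\Delta\le8\eta r$.

Let $\Delta>8\eta r$. Since $l\|h(x')\|\le\sqrt l$, the event implies

$$\|W_{N+l}(x')-W_N(x)\|\ge\Delta-2\eta-\sqrt l\ge\Delta/2.$$

By the Marcinkiewicz–Zygmund inequality, the odd and even parts of this centered sum have $m$-th moments at most $Cr^m$. Each of them reaches $\Delta/4$ with probability at most $C(r/\Delta)^m$. Multiplying by the conditional bound $Ct^mr^{-m}$ gives $Ct^m\Delta^{-m}$. □

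We can now prove that the criterion is sufficient.

**Lemma 5** *Let Assumptions 1–2 hold, and let $x^*\in Z$, $0<\varepsilon\le\varepsilon_1$ and $K=B(x^*,\varepsilon)$. Let $F_N$ be the event that (2) has a feasible point in $B(x^*,2\varepsilon)$ at which LICQ holds. Then, for large $N$,*

$$P(F_N)\ge c\operatorname{Cap}_m(K,N^{-1/2}). \tag{8}$$

*If (4) holds, then almost surely $F_N$ occurs for infinitely many $N$.*

*Proof* Take $M=N$ and $t=N^{-1/2}$. Let $\nu$ minimize the energy of order $m$, and put $Y=\int 1_{G(N,x)}\,\nu(dx)$. Lemma 3 gives $E(Y)\ge ct^m$. Lemma 4 with $l=0$ gives $E(Y^2)\le Ct^{2m}/\operatorname{Cap}_m(K,t)$. Since $Y>0$ implies $F_N$, the inequality $P(Y>0)\ge E(Y)^2/E(Y^2)$ proves (8).

For the second statement, let $M=4^j$ and $t=2^{-j}$ with $j$ large. If $m\ge3$, let $\nu_j$ minimize the energy of order $m-2$ and put $w_j=\operatorname{Cap}_{m-2}(K,t)$. If $m\le2$, let $\nu_j$ be the unit mass at $x^*$ and put $w_j=1/j$. In both cases $\sum_jw_j=\infty$. Define

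$$Y_j=t^{2-m}\sum_{N=M}^{2M}\int1_{G(N,x)}\,\nu_j(dx).$$

Lemmas 3 and 1(b) give $c\le E(Y_j)\le C$. For $m\ge3$ and $d\ge0$,

$$\sum_{l=0}^M(1+\sqrt l+d/t)^{-m}\le Ct^{m-2}(t+d)^{2-m}.$$

For $m\le2$ the same sum is at most $Cjt^{m-2}$. In both cases Lemma 4 yields $E(Y_j^2)\le C/w_j$.

If $i<j$, then $Y_i$ is determined by the first $4^j/2$ samples. Given these samples, Lemma 1(b) bounds the expectation of $Y_j$ by a constant. Hence $E(Y_iY_j)\le C$.

For any large $j_0$, choose $j_1$ such that $w=\sum_{j=j_0}^{j_1}w_j\ge1$. The variable $\sum_{j=j_0}^{j_1}w_jY_j$ has mean at least $cw$ and second moment at most $C(w+w^2)$. It is therefore positive with a probability that is bounded below independently of $j_0$. So $F_N$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the sample, and the Hewitt–Savage zero–one law [8] shows that its probability is one. □

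For necessity, we show that one exact zero forces the walks of nearby points to spend time near the origin.

**Lemma 6** *Let Assumptions 1–2 hold, let $m\ge3$ and let $K\subset U$ be compact. Then, for $j\ge1$,*

$$P\big(Z_N\cap K\ne\emptyset\text{ for some }N\in[4^j,4^{j+1})\big)\le C2^{-j}+C\sum_{i=0}^j2^{-i}\operatorname{Cap}_{m-2}(K,2^{i-j}). \tag{9}$$

*Proof* Put $M=4^j$. Let $\tau$ be the first $N\ge M$ with $Z_N\cap K\ne\emptyset$, and let $x_\tau$ be the lexicographically smallest point of $Z_\tau\cap K$. For $i\ge0$, put $\lambda=2^i$ and $u=\lambda/\sqrt M$, and define

$$A_i=\{\tau<4M,\ \lambda/2<M^{-1/2}\|W_\tau\|_X\le\lambda\}.$$

The lower inequality is omitted for $i=0$. These events partition the event in (9).

On $A_i$ we have $\|h(x_\tau)\|=\|W_\tau(x_\tau)\|/\tau\le u$. Thus the measure $\mu_i=P(A_i,\ x_\tau\in\cdot\,)$ is carried by $K_u$.

Let $r_0=\max\{4,\sqrt{N(2)}\}$, with $N(2)$ from Lemma 1(e), and put $\theta=1/(2r_0\lambda^2)$. The indices with $u>\theta/2$ are those with $\lambda^3>2^j/(4r_0)$. By Lemma 1(a), they contribute at most $C2^{-j}$ in total. From now on let $u\le\theta/2$, which implies $i\le j$.

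Fix $x'\in K_u$. Since $S_\tau(x_\tau)=0$, on $A_i$ we have

$$\|S_\tau(x')\|\le4M\|h(x')-h(x_\tau)\|+\lambda\sqrt M\|x'-x_\tau\|\le4\lambda\sqrt M\,d_u(x_\tau,x'). \tag{10}$$

Suppose that $u+d_u(x_\tau,x')\le\theta$, and put $r=r_0\lambda\sqrt M\,(u+d_u(x_\tau,x'))$. Then $r_0\le r\le1/(2u)$. Every integer $l\in[r^2,2r^2]$ satisfies $N(2)\le l\le M$ and

$$\|S_\tau(x')+lh(x')\|\le r+lu\le2\sqrt l.$$

The samples after the stopping time $\tau$ are independent of the past. By Lemma 1(e), the conditional probability of $\|S_{\tau+l}(x')\|\le\eta$ is at least $cl^{-m/2}$. Let $I$ be the number of $N\in[M,5M]$ with $\|S_N(x')\|\le\eta$. Summing over $l$ shows that the conditional expectation of $I$ is at least $cr^{2-m}$.

On the other hand, Lemma 1(b) gives $E(I\,1_{A_i})\le C_pM^{1-m/2}\lambda^{-p}$. Comparing the two bounds, we obtain, for every $x'\in K_u$,

$$\int_{\{x:\,u+d_u(x,x')\le\theta\}}\big(u+d_u(x,x')\big)^{2-m}\mu_i(dx)\le C_p\lambda^{m-2-p}. \tag{11}$$

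The points $(x,h(x)/u)$ with $x\in K_u$ lie in a fixed bounded subset of $\mathbb R^{n+m}$. So $K_u$ can be partitioned into at most $C\lambda^{2(n+m)}$ Borel sets $Q$ of $d_u$-diameter at most $\theta/2$. Integrating (11) over $x'\in Q$ with respect to $\mu_i$ and using (3), we get

$$\mu_i(Q)^2\le C_p\lambda^{m-2-p}\,\mu_i(Q)\operatorname{Cap}_{m-2}(K,u).$$

Divide by $\mu_i(Q)$ when it is positive, sum over $Q$, and take $p=2(n+m)+m-1$. The result is $P(A_i)\le C2^{-i}\operatorname{Cap}_{m-2}(K,2^{i-j})$, which proves (9). □

The main result follows.

**Theorem 1** *Let Assumptions 1–2 hold. Then, almost surely,*

$$\operatorname{Limsup}_{N\to\infty}Z_N=Z_{rec}\qquad\text{and}\qquad\liminf_{N\to\infty}v_N=\min_{x\in Z_{rec}}f(x).$$

*Moreover, almost surely every point of $Z_{rec}$ is an accumulation point of feasible points of (2) at which LICQ holds. If (4) holds for $K=X$, then almost surely (2) is feasible for infinitely many $N$. Otherwise, almost surely (2) is infeasible for all large $N$.*

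*Proof* Uniform convergence of $\hat h_N$ gives $\operatorname{Limsup}Z_N\subset Z$. Each point of $Z\setminus Z_{rec}$ is the center of a ball $K\subset U$ for which the series (4) converges, and such a point can exist only if $m\ge3$. The right-hand side of (9) is then summable in $j$. By the Borel–Cantelli lemma, almost surely $K$ meets only finitely many sets $Z_N$. The interiors of countably many such balls cover $Z\setminus Z_{rec}$, so $\operatorname{Limsup}Z_N\subset Z_{rec}$.

For the reverse inclusion, apply Lemma 5 to a countable dense subset of $Z_{rec}$ and to all small rational $\varepsilon$. Since outer limits are closed, this proves the inclusion and the statement about LICQ. The formula for $\liminf v_N$ follows from the compactness of $X$ and the continuity of $f$.

By compactness, (2) is feasible infinitely often exactly when $Z_{rec}\ne\emptyset$. In that case (4) holds for $X$, because capacity is monotone in $K$. If $Z_{rec}=\emptyset$, then $Z$ is covered by the interiors of finitely many balls $K^1,\ldots,K^r$ with convergent series. These balls cover $X_t$ for small $t$. Any probability measure on $X_t$ gives mass at least $1/r$ to one of them, so $\operatorname{Cap}_q(X,t)\le r^2\sum_i\operatorname{Cap}_q(K^i,t)$. Hence the series for $X$ converges. □

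Thus some choice of sample sizes recovers the optimal value of (1) if and only if (1) has a recurrent solution. The next theorem shows that this restriction disappears when the sample sizes of the constraints are chosen separately.

**Theorem 2** *Let Assumptions 1–2 hold and let $x^*\in Z$. There is a constant $C$ such that, almost surely, for every large $M$ there is $\mathbf N\in[M,M^2]^m$ for which $S_{\mathbf N}$ has a zero in $B(x^*,C/\sqrt M)$ at which LICQ holds. Consequently, almost surely,*

$$\lim_{M\to\infty}\ \min_{\mathbf N\in[M,M^2]^m}v_{\mathbf N}=v.$$

*Proof* First let $M=8^j$, and let $\mathcal F_j$ be generated by the first $M/4$ samples. Put $T_j=M^{-1/2}(W_{M/4}(x^*),\nabla W_{M/4}(x^*))$, regarded as a Euclidean vector. For a constant $R$ to be chosen, call $j$ *good* if

$$\|T_j\|\le R\qquad\text{and}\qquad\sum_{s\le M/4}L(\xi_s)\le(E(L)+1)M/2.$$

Let $Y_j$ be the number of $\mathbf N\in[M,2M]^m$ for which $G(\mathbf N,x^*)$ occurs. It is $\mathcal F_{j+1}$-measurable.

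Condition on $\mathcal F_j$, with $j$ large and good. In the proof of Lemma 3, the first group of samples is needed only for (7). Since $T_j\in V$ almost surely, the target $(0,A)-T_j$ for the remaining $M/4$ samples of that group lies in a fixed compact subset of $V$. So (7), with $x=x^*$, still has probability bounded below. The other two groups are unaffected, and therefore $E(Y_j\mid\mathcal F_j)\ge cM^{m/2}$.

If both $G(\mathbf N,x^*)$ and $G(\mathbf N',x^*)$ occur, then so does the event in Lemma 1(d), with $J_i=(\min\{N_i,N_i'\},\max\{N_i,N_i'\}]$. That event involves only indices larger than $M$. Given those samples, Lemma 1(b) applied to the indices in $(M/4,M]$ bounds the probability of $\|S_{\mathbf N}(x^*)\|\le\eta$ by $CM^{-m/2}$. Hence

$$E(Y_j^2\mid\mathcal F_j)\le CM^{-m/2}\sum_{\mathbf N,\mathbf N'}\prod_{i=1}^m(1+|N_i-N_i'|)^{-1/2}\le CM^m.$$

It follows that $P(Y_j>0\mid\mathcal F_j)\ge c_0$ for large good $j$, where $c_0\in(0,1)$ depends on $R$.

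Next, $E(\|T_{j+1}\|^2\mid\mathcal F_j)\le\|T_j\|^2/8+C$, and the fourth moments of $T_j$ are bounded. The strong law for martingale differences gives a constant $C_1$ such that $\limsup_J J^{-1}\sum_{j\le J}\|T_j\|^2\le C_1$ almost surely. Take $R^2=8C_1$. The condition on $L$ holds for all large $j$ by the strong law of large numbers. So almost surely, for all large $J$, at least $J/2$ of the indices $j\in[J,2J-3]$ are good.

By successive conditioning, the probability that this interval contains at least $J/2$ good indices and no index with $Y_j>0$ is at most $(1-c_0)^{J/2}$. By the Borel–Cantelli lemma, almost surely it contains an index with $Y_j>0$ for all large $J$.

For a general $M$, choose $J$ with $8^{J-1}<M\le8^J$. The sample sizes just found lie in $[M,M^2]$, and Lemma 3 provides the zero. Taking for $x^*$ a solution of (1) shows that the upper limit of the minimal values is at most $v$. Uniform convergence of $\hat h_N$ shows that the lower limit is at least $v$. □

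## 4 Explicit results

Two elementary estimates are enough to evaluate the criterion. First, suppose that a probability measure $\nu$ on $K_t$ satisfies $\nu\{x':d_t(x,x')\le s\}\le\varphi(s)$ for $\nu$-almost all $x$ and all $s\ge t$. A dyadic decomposition of its energy gives

$$\operatorname{Cap}_q(K,t)^{-1}\le C\sum_s s^{-q}\varphi(s), \tag{12}$$

where $s=t,2t,4t,\ldots$ runs up to a fixed constant. Second, if $K_t$ is covered by $r$ sets of $d_t$-diameter at most $s$, with $s\ge t$, then the Cauchy–Schwarz inequality gives

$$\operatorname{Cap}_q(K,t)\le r(2s)^q. \tag{13}$$

We begin with what can be concluded from the rank of the Jacobian alone.

**Theorem 3** *Let Assumptions 1–2 hold, let $x^*\in Z$ and let $\operatorname{rank}\nabla h(x^*)=m-k$.*

*(a) If $k\le3$, then $x^*$ is recurrent. In particular, $\liminf v_N=v$ almost surely whenever $m\le3$.*

*(b) If $k\ge2$ and $n>m$, then for every $\varepsilon>0$ and all large $N$,*
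$$P(Z_N\cap B(x^*,\varepsilon)\ne\emptyset)\ge cN^{-(k-1)/4}.$$

*(c) Both statements are sharp. Let $2\le k\le m$, $X=B(0,1)$ and*
$$h(x)=(x_1,\ldots,x_{m-k},\|x\|^2,0,\ldots,0). \tag{14}$$
*Then $P(Z_N\ne\emptyset)\le CN^{-(k-1)/4}$. If $k\ge4$, then almost surely (2) is infeasible for all large $N$.*

*Proof* Let $K=B(x^*,\varepsilon)$ with $\varepsilon$ small. Write $h=(h',h'')$, where $h'$ is the component in the range of $\nabla h(x^*)$ and $h''$ is the orthogonal component. Let $z$ be the orthogonal projection of $x-x^*$ onto $\ker\nabla h(x^*)$, a space of dimension $e=n-m+k$. By the inverse function theorem, $x\mapsto(h'(x),z)$ has a $C^1$ inverse $\Phi(y,z)$ for $\|y\|,\|z\|\le\delta$, with values in $K$. Since $\nabla h''(x^*)=0$,

$$\|h''(\Phi(y,z))\|\le C(\|y\|+\|z\|)^2. \tag{15}$$

Let $t$ be small and draw $y$ uniformly from the ball of radius $t/2$ in $\mathbb R^{m-k}$. If $k=0$, then the law of $\Phi(y,0)$ satisfies the hypothesis of (12) with $\varphi(s)=Cs^m$, so $x^*$ is recurrent.

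If $k\ge1$, draw independently a uniform number $a\in[1/4,1/2]$ and a uniform unit vector $\omega\in\mathbb R^e$. Let $\rho$ be the smallest positive number with

$$\|h''(\Phi(y,\rho\omega))\|/t+\rho/\delta=a.$$

It exists because the left-hand side is $O(t)$ at $\rho=0$ and at least $1$ at $\rho=\delta$. By (15), $\rho\ge c\sqrt t$. Let $\nu$ be the law of $\Phi(y,\rho\omega)$, which is carried by $K_t$.

If two points of this form are within $d_t$-distance $s$, then their parameters $y$, $a$ and $\omega$ differ by at most $ts$, $Cs$ and $Cs/\sqrt t$, respectively. So (12) applies with

$$\varphi(s)=Cs^{m-k+1}\min\{1,s/\sqrt t\}^{e-1}.$$

For $m\ge3$ and $k\le3$ we obtain $\operatorname{Cap}_{m-2}(K,2^{-j})\ge c/j$, so (4) holds. For $m\le2$ every feasible point is recurrent. This proves (a).

If $k\ge2$ and $e>k$, then the terms of (12) with $q=m$ decrease geometrically on both sides of $s=\sqrt t$. Thus $\operatorname{Cap}_m(K,t)\ge ct^{(k-1)/2}$, and (b) follows from (8).

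For (14) we have $Z=\{0\}$, and $\|x\|\le\sqrt t$ on $X_t$. The vector $h(x)/t$ lies in the unit ball of a space of dimension $m-k+1$. So $X_t$ is covered by $Ct^{-(m-k+1)/2}$ sets of $d_t$-diameter $C\sqrt t$. For $k\ge4$, (13) gives $\operatorname{Cap}_{m-2}(X,t)\le Ct^{(k-3)/2}$. The series (4) converges, and Theorem 1 applies.

Finally, if $x\in Z_N$, then $\|x\|^2\le\Lambda_N/\sqrt N$ and the last $k-1$ components of $W_N(x)$ vanish. Therefore the last $k-1$ components of $S_N(0)$ have norm at most $\Lambda_N^{3/2}N^{1/4}$. Splitting according to the dyadic size of $\Lambda_N$ and using Lemma 1(b) with large $p$, we get

$$P(Z_N\ne\emptyset)\le C_p\sum_{i\ge0}2^{-ip}\big(2^{3i/2}N^{-1/4}\big)^{k-1}\le CN^{-(k-1)/4}.\qquad\square$$

For $k=2$ and $k=3$, example (14) separates prescribed from variable sample sizes. The probability that a prescribed $N_{max}$ gives a feasible problem tends to zero, while increasing $N$ until (2) becomes feasible terminates almost surely.

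The example also shows that Assumption 2 cannot simply be dropped. If $H=h(x)+\xi$ and $\xi$ is centered with a density, then almost surely the last sampled constraint fails for every $N$.

When $h$ is globally subanalytic on $X$, the criterion can be evaluated completely. This class contains the semialgebraic functions and the functions that are analytic on a neighborhood of $X$. Define

$$\Gamma=\{(x,y):\ x_j\to x,\ h(x_j)/t_j\to y\ \text{ for some }x_j\in X,\ t_j\downarrow0\}\subset Z\times\mathbb R^m,$$

$$D(x^*)=\min_{\varepsilon>0}\ \dim\big(\Gamma\cap(B(x^*,\varepsilon)\times\mathbb R^m)\big).$$

We use the following facts about globally subanalytic sets and functions, see [6,18].

- (S1) A bounded function of $t>0$ has a limit as $t\downarrow0$. If the limit is zero, then the function is $O(t^\alpha)$ for some $\alpha\in(0,1]$.
- (S2) A set of dimension at least $q$ has a coordinate projection to $\mathbb R^q$ with nonempty interior. The boundary of a subset of $\mathbb R^q$ has dimension less than $q$.
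- (S3) In a uniformly bounded family, each member of dimension at most $q$ can be covered by $Cs^{-q}$ balls of radius $s\le1$, where $C$ depends only on the family.

**Theorem 4** *Let Assumptions 1–2 hold, let $h$ be globally subanalytic on $X$ and let $x^*\in Z$. Then $x^*$ is recurrent if and only if $D(x^*)\ge m-2$. Moreover, for each small $\varepsilon>0$ and all large $N$, the probability $P(Z_N\cap B(x^*,\varepsilon)\ne\emptyset)$ is at least $c/\log N$ if $D(x^*)\ge m$, and at most $CN^{-c}$ if $D(x^*)<m$.*

*Proof* Put $D=D(x^*)$, $K=B(x^*,\varepsilon)$ and $\Gamma_t=\{(x,h(x)/t):x\in K_t\}$. Let $\Gamma_0$ be the set of accumulation points of $\Gamma_t$ as $t\downarrow0$. It lies between the parts of $\Gamma$ in $\operatorname{int}K\times\{\|y\|<1\}$ and in $K\times\{\|y\|\le1\}$. Since $\Gamma$ is invariant under positive scaling of $y$, we have $\dim\Gamma_0=D$ for small $\varepsilon$.

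By (S1), $\Gamma_t$ lies within $Ct^\alpha$ of $\Gamma_0$. By (S3), $K_t$ is then covered by $Ct^{-\alpha D}$ sets of $d_t$-diameter $Ct^\alpha$. If $D<m-2$, then (13) gives $\operatorname{Cap}_{m-2}(K,t)\le Ct^\alpha$, so $x^*$ is not recurrent.

Now let $1\le q\le D$. By (S2), there is a coordinate projection $\pi$ such that $\pi(\Gamma_0)$ contains a closed cube $Q\subset\mathbb R^q$. The distance from any point of $\Gamma_0$ to $\Gamma_t$ has lower limit zero, so it tends to zero by (S1). Distance functions are $1$-Lipschitz, and hence $s_t=\max_{b\in Q}\operatorname{dist}(b,\pi(\Gamma_t))$ tends to zero.

The set $Q\setminus\pi(\Gamma_t)$ lies within $s_t$ of the boundary of $\pi(\Gamma_t)$. By (S2) and (S3), its volume is $O(s_t)$. Lift the uniform distribution on $Q\cap\pi(\Gamma_t)$ to a probability measure on $K_t$, which is possible because $K_t$ is compact. This measure satisfies the hypothesis of (12) with $\varphi(s)=Cs^q$, so for small $t$,

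$$\operatorname{Cap}_q(K,t)\ge c/\log(1/t).$$

Taking $q=m-2$ proves recurrence when $D\ge m-2\ge1$, and the case $m\le2$ is immediate. Taking $q=m$ and using (8) proves the lower bound on the probability.

Finally, let $D<m$. Put $t=N^{-1/2}$, $\lambda=t^{-\alpha/(2m+2)}$ and $u=\lambda t$. Cover $K_u$ as above and choose a point $x'\in K_u$ in each of the covering sets. If $\Lambda_N\le\lambda$, then any point of $Z_N\cap K$ belongs to $K_u$. As in (10), one of the chosen points then satisfies $\|S_N(x')\|\le C\lambda\sqrt N\,u^\alpha$. Lemma 1(a),(b) gives

$$P(Z_N\cap K\ne\emptyset)\le C/\lambda+C\lambda^mu^{\alpha(m-D)}\le C/\lambda+Ct^{\alpha/2},$$

which is the required bound. □

## 5 Conclusions

Feasibility of an equality constrained SAA problem is usually assumed, derived from a constraint qualification, or enforced by relaxation. Under Assumptions 1–2, we have determined exactly what the unrelaxed problems can recover from one cumulative sample. The answer depends only on the expected constraints. Varying a common sample size always compensates for a rank deficiency of up to three, and can fail at four. Varying the sample sizes separately compensates for any rank deficiency.

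Theorem 1 concerns feasibility for infinitely many sample sizes. It does not characterize feasibility for all large sample sizes, and it gives no bound on the expected waiting time. The results also refer to exact feasible sets and global optimal values. Finding suitable sample sizes efficiently within a method such as that of [13] remains open.

## 6 Appendix

*Proof of Lemma 1* For $p>\max\{n,2\}$, the Marcinkiewicz–Zygmund inequality gives

$$E\|W_N(x)\|^p\le C_pN^{p/2},\qquad E\|W_N(x)-W_N(x')\|^p\le C_pN^{p/2}\|x-x'\|^p,$$

and the same bounds hold for $\nabla W_N$. The moment form of Kolmogorov's continuity theorem yields $E\|W_N\|_X^p\le C_pN^{p/2}$. Since $\|W_N\|_X$ is a submartingale, Doob's inequality proves (a) for these $p$, and hence for all $p$.

For $x,x'$ as in (c), consider

$$Y=\Big(H(x,\xi),\ \frac{H(x',\xi)-H(x,\xi)}{\|x'-x\|}\Big).$$

It differs by at most $4\varepsilon_0L(\xi)$ from a vector of the form in Assumption 2. The set $Z$ and the unit sphere are compact. So, for small $\varepsilon_0$, the covariances of all these vectors are uniformly positive definite, and their third moments are uniformly bounded. By Taylor's formula there is $\zeta_0>0$ such that

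$$|E(e^{\mathrm i\zeta^TY})|\le e^{-c\|\zeta\|^2}\qquad\text{for }\|\zeta\|\le\zeta_0. \tag{16}$$

The same bound holds for every subvector of $Y$.

Esseen's inequality [7] states that every random vector $T\in\mathbb R^q$ satisfies

$$\sup_yP(\|T-y\|\le1)\le C(q,\zeta_0)\int_{\|\zeta\|\le\zeta_0}|E(e^{\mathrm i\zeta^TT})|\,d\zeta.$$

For a sum of $N$ independent copies of a $q$-dimensional subvector of $Y$, (16) bounds the right-hand side by $CN^{-q/2}$. Covering by unit balls gives the first bound in (b). The second follows by the parity argument, because $\Lambda_M$ is at most the sum of the corresponding maxima for odd and even indices, and both satisfy (a).

The event in (c) confines the sum of $N$ copies of $Y$ to a product of balls with radii $\eta$ and $2\eta/\|x-x'\|$. This product is covered by $C\|x-x'\|^{-m}$ unit balls, which proves (c).

For (d), apply (16) to each sample $s$, using the components $i$ with $s\in J_i$. The characteristic function of the vector of sums is then bounded by $\exp(-c\sum_i|J_i|\zeta_i^2)$, and Esseen's inequality gives the claim.

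The bounds proved so far hold for any fixed $\eta\ge1$. To choose $\eta$ and prove (e), we use Fourier smoothing as in local limit theorems [17]. Take a nonnegative Schwartz function $\chi$ on $\mathbb R^m$ with integral one whose Fourier transform is supported in $\{\|\zeta\|\le\zeta_0\}$. Choose $\eta$ so large that

$$g(y)=(1-\|y\|^2/\eta^2)\chi(y)$$

has integral at least $1/2$. The Fourier transform of $g$ is supported in the same ball, and $g\le C1_{\{\|y\|\le\eta\}}$.

Apply Fourier inversion and rescale the frequency by $\sqrt N$. By (16), the third moment bound and dominated convergence,

$$N^{m/2}E\big(g(W_N(x)-y)\big)=p_x(y/\sqrt N)\int g+o(1),$$

uniformly in $x\in U$ and $y\in\mathbb R^m$. Here $p_x$ is the centered Gaussian density with the covariance of $H(x,\xi)$. It is bounded below on $B(0,R)$, uniformly in $x\in U$, and (e) follows. □

*Proof of Lemma 2* For an $n$-dimensional subspace $\mathcal E\subset\mathbb R^n\times\mathbb R^m$ and $A\in\mathcal A$, define $T_{\mathcal E,A}:\mathcal E\to\mathbb R^m$ by $T_{\mathcal E,A}(w,y)=y+Aw$. Choose $A_0\in\mathcal A$ for which this map has maximal rank.

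Suppose that $T_{\mathcal E,A_0}$ is not onto. Since $n\ge m$, its kernel contains a nonzero vector $(w,y)$, and necessarily $w\ne0$. Choose $A_1\in\mathcal A$ such that $A_1w$ lies outside its range. The map $T_{\mathcal E,A_0+sA_1}$ sends $(w,y)$ to $sA_1w$, so it has larger rank for small $s\ne0$. This is a contradiction.

Surjectivity means that a certain polynomial in $A$ does not vanish, so it also holds for some $A$ with $\|A\|\le1$. The function

$$\mathcal E\mapsto\max_{A\in\mathcal A,\ \|A\|\le1}\sigma_m(T_{\mathcal E,A})$$

is therefore positive and continuous on the Grassmannian, which is compact. Let $c_*$ be its minimum. Take for $\mathcal E$ the graph of $B$, and let $A$ attain the maximum. Then every $b\in\mathbb R^m$ equals $(B+A)w$ for some $w$ with $\|w\|\le\|(w,Bw)\|\le\|b\|/c_*$. Hence $\sigma_m(B+A)\ge c_*$. □
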